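# Shortest Feedback Stopping Time for a Uniform Elastic Rod with Self-Sensing Control Elements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Longitudinal motions of a uniform elastic rod of length $\ell$ with unit wave speed are considered. The inputs are two end loads and a normal force that is spatially constant on each of $N\ge2$ elements. The initial state is unknown, and only the velocities of the ends of the elements are measured. The problem is to bring every finite-energy motion to rest in the shortest time. It is proved that no causal controller, linear or not, does this in less than $3\ell/(N+1)$, whatever the element lengths. The bound is attained by a controller that reacts without delay. For $N\ge3$, it is attained exactly when one element is twice as long as each of the others. For equal elements of length $\lambda=\ell/N$, whose feedforward critical time is $2\lambda$, the shortest time is $3\lambda$ if $N\ge3$. If $N\ge4$, it jumps to $4\lambda$ under any known measurement delay $0<\delta\le\lambda$. For such delays, the best choice of lengths gives a time exceeding $3\lambda$ by an amount of exact order $\sqrt{\lambda\delta}$, up to an error $O(\lambda/N)$.

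## 1. Introduction

Waves in a rod travel at a finite speed, so finitely many inputs need a positive time to suppress them. Kostin and Gavrikov [1] studied a rod driven by end loads and by $N$ piezoelectric elements of equal length $\lambda$. They found the energy-optimal feedforward control, and the critical time for $N\ge2$ is $2\lambda$ [1, 2]. This control requires the whole initial state. The closing section of [1] proposes using the elements also as sensors in a feedback loop. We determine how fast such a loop can be.

When the full state is measured, feedback can reach the optimal control time for large classes of hyperbolic systems [3]. With boundary measurements, the observer-based design of [4] settles in the sum of an observation time and a control time. Matched dampers stop suitable string networks in finite time without any observer [5]. Small delays can destroy the effect of boundary feedback [6, 7]. We know of no earlier sharp lower bound for output feedback with several interior sensors and actuators.

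Such a bound is obtained here for a uniform rod whose velocities are measured at the ends of the elements. For $N\ge2$, the minimum of the stopping time over all element lengths and all causal controllers is $3\ell/(N+1)$, and all minimizing lengths are found (Theorem 2). Equal elements need $3\lambda$ without delay if $N\ge3$, and $4\lambda$ with any delay $0<\delta\le\lambda$ if $N\ge4$ (Theorem 3). For large $N$, graded lengths replace this jump by a loss of order $\sqrt{\lambda\delta}$, and no lengths give a smaller order (Theorem 4).

The proofs use one principle: at each instant, every traveling wave must be either already identified or still removable. We express it as an inequality for a single function of position (Theorem 1).

Several ingredients have precedents. Graphs of characteristics are used for observability in [8], and hidden motions built from sets of characteristics appear in [9]. Open-loop control by point sources on a line is reduced to circle rotations in [10]. The count in Lemma 1(e) is the cost argument for systems of isometries [11]. The upper bounds in Theorem 3 agree with the classical step count for a deadbeat observer followed by a deadbeat regulator; see [12] for that theory.

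## 2. Statement of the Control Problem

### 2.1. Control Forces and Measurements

We use the dimensionless model of [1] on $[0,\ell]$ and allow unequal elements. A *layout* $X$ is a set of *nodes* $0=x_0<\dots<x_N=\ell$, where $N\ge2$. Element $k$ is $[x_{k-1},x_k]$, and its length is $\lambda_k$. For an inner node $x_j$, put $\mu_j=\min(\lambda_j,\lambda_{j+1})$.

Let $f_k(t)$ be the normal force on element $k$, and let $f_0,f_{N+1}$ be the end loads. The displacement $v$ depends only on the jumps $g_j=f_{j+1}-f_j$, $0\le j\le N$, which are arbitrary functions in $L^2(0,T)$. It is continuous, solves $v_{tt}=v_{xx}$ on each element, and satisfies
$$
v_x(t,0)=-g_0,\qquad [v_x(t,x_j)]=-g_j\quad(0<j<N),\qquad v_x(t,\ell)=g_N. \tag{1}
$$
Square brackets denote the jump across a node.

Each element reports its rate of elongation, and each end drive reports its velocity. Equivalently, the $N+1$ velocities $v_t(t,x_j)$ are measured. The rod is *at rest* if $v_t=v_x=0$.

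### 2.2. Representation by Traveling Waves

For $0<x<\ell$, put
$$
w(t,x)=(v_t-v_x)(t,x),\qquad w(t,-x)=(v_t+v_x)(t,x),
$$
and regard $w(t,\cdot)$ as a function on the circle $\mathbb T=\mathbb R/2\ell\mathbb Z$. The line $x=\xi+t$ is called the *ray* $\xi$. By (1), $w$ is constant along a ray, except that it gains $g_j(t)$ when the ray passes $x_j$ or $-x_j$. For $j=0,N$ these two points coincide, and the gain is $2g_j(t)$.

The initial state is an arbitrary function $\varphi=w(0,\cdot)\in L^2(\mathbb T)$. Define $M:L^2(\mathbb T)\to L^2(0,T)^{N+1}$ by
$$
(M\varphi)_j(t)=\varphi(x_j-t)+\varphi(-x_j-t).
$$
Summing the gains along the rays gives
$$
w(T,\cdot+T)=\varphi+M^*g,\qquad 2v_t(t,x_j)=(M\varphi)_j(t)+(Pg)_j(t). \tag{2}
$$
Here $P$ is a known causal linear operator, the response from the state of rest.

### 2.3. Causal Controllers and the Stopping Time

A controller knows its own inputs, so by (2) its information is the past of $M\varphi$. A *controller with delay* $\delta\ge0$ is any map $\varphi\mapsto g^\varphi\in L^2(0,T)^{N+1}$ such that, for every $t\in[0,T]$,
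$$
M\varphi=M\varphi'\ \text{ on }(0,t)\quad\Longrightarrow\quad g^\varphi=g^{\varphi'}\ \text{ on }(0,t+\delta)\cap(0,T). \tag{3}
$$
Neither linearity nor continuity is required.

Every causal velocity feedback with delay $\delta$ satisfies (3) if its closed-loop solutions are unique on each time interval. Indeed, the inputs and readings for $\varphi$ then also solve the closed loop for $\varphi'$ on $(0,t)$.

Conversely, the controllers constructed below operate on the signals $2v_t(t,x_j)-(Pg)_j(t)$. For $\delta>0$ this is an explicit recursion. For $\delta=0$ it includes subtracting the instantaneous effect of the force from the reading, as in self-sensing circuits [13].

A controller *stops the rod at time* $T$ if $\varphi+M^*g^\varphi=0$ for all $\varphi$. This forces $T>\delta$. The property persists when $\delta$ is decreased, and when $T$ is increased with $g$ extended by zero. Let $T_\delta(X)$ be the infimum of such $T$ over all controllers with delay $\delta$. The problem is to minimize $T_\delta(X)$ for given $\ell$ and $N$.

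## 3. Solvability of the Stopping Problem

### 3.1. Reflections and the Exit Radius

The *reflection* in a node $x_j$ takes $y$ to $2x_j-y$, and its *size* is $|y-x_j|$. An *exit path* from $y\in[0,\ell]$ is a finite, possibly empty, sequence of reflections that ends on first leaving $(0,\ell)$. The *exit radius* $\theta(y)$ is the infimum of those $r\ge0$ for which $y$ has an exit path with all sizes at most $r$. We extend $\theta$ to an even $2\ell$-periodic function.

**Lemma 1.** *Let $p<q$ be nodes.*

*(a) The function $\theta$ is 1-Lipschitz and vanishes on $\ell\mathbb Z$.*

*(b) At the midpoint of element $k$ we have $\theta\ge\lambda_k/2$. At an inner node, $\theta(x_j)\ge\mu_j$.*

*(c) If all elements in $[0,q]$ have length at most $a$, then $\theta\le a$ on $[0,q]$. The same holds for $[p,\ell]$.*

*(d) If the first and last elements of $[p,q]$ are longer than $2s\ge0$, then $\theta>s$ on $(p+s,q-s)$.*

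*(e) If $[p,q]$ has $n$ elements and $h=\max_{[p,q]}\theta$, then $q-p\le(n+1)h$. In the case of equality, $\theta(p+h)=h$.*

*Proof.* (a) Apply to $y'$ the reflections of an exit path from $y$. Each size changes by at most $|y-y'|$. If the new path has not left the rod, one more reflection in an end node, of size at most $|y-y'|$, completes it. The ends have empty exit paths.

(b) No smaller reflection moves these points.

(c) Always reflect in the nearest node strictly to the left. Its index decreases at every step. The other case is symmetric.

(d) Given $y$, choose $r>s$ such that $y\in(p+r,q-r)$ and both extreme elements are longer than $2r$. The nodes within distance $r$ of a point of this interval lie strictly between $p$ and $q$, hence farther than $2r$ from both. The interval is therefore invariant under reflections of size at most $r$, and $\theta(y)\ge r$.

(e) Fix $r>h$. Every $y\in(p,q)$ can leave $(p,q)$ by reflections of size at most $r$. Only the nodes of $[p,q]$ are needed, because a reflection in an outer node can be replaced by a smaller one in $p$ or $q$.

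Assign to $y$ the node and the size of the first reflection in a path with the fewest steps, choosing the leftmost node in case of a tie. A node and a size determine two points, and $y$ is the one that needs more steps. So the assignment is injective. It is an isometry on each of finitely many Borel sets, with values in $n+1$ copies of $[0,r]$. Thus $q-p\le(n+1)r$, and we let $r\downarrow h$.

Suppose that equality holds but $\theta(p+h)<h$. Then $\theta<h-\varepsilon$ on $[p+h-\varepsilon,p+h+\varepsilon]$ for some $\varepsilon>0$. For $h<r<h+\varepsilon$, reflections in $p$ of size above $h-\varepsilon$ can be forbidden, and every point can still leave. The same count gives $q-p\le nr+h-\varepsilon$, a contradiction as $r\downarrow h$. ∎

The replacement used in (e) also shows that the exit radius of $[p,q]$, regarded as a separate rod, is at most $\theta$.

### 3.2. Motions Hidden from the Sensors

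An *$r$-trap* is an open set $U\subset(r,\ell-r)$ that is invariant under reflections of size at most $r$. Two examples are
$$
\{y\in[0,\ell]:\theta(y)>r\}\qquad\text{and}\qquad\{y:|y-x_j|<\mu_j-r\}. \tag{4}
$$
Let $\chi_U$ be the function $\mathbf 1_U-\mathbf 1_{-U}$ on $\mathbb T$.

**Lemma 2.** *Let a controller with delay $\delta$ stop the rod at time $T$, and put $S=(T+\delta)/2$. Let $r_1,r_2\ge0$ satisfy $r_1+r_2=S-\delta$, and let $U_i$ be an $r_i$-trap. Then*
$$
\int_{\mathbb T}\chi_{U_1}(y)\,\chi_{U_2}(y+S)\,dy=0. \tag{5}
$$

*Proof.* If $U$ is an $r$-trap and $\varphi=\chi_U(\cdot+m)$, then
$$
(M\varphi)_j(m+\sigma)=\chi_U(x_j-\sigma)-\chi_U(x_j+\sigma).
$$
For $|\sigma|\le r$ both arguments lie in $[-r,\ell+r]$, where $\chi_U=\mathbf 1_U$. The difference then vanishes by invariance.

Take $\varphi=\chi_{U_1}(\cdot+r_1)$ and $\psi=\chi_{U_2}(\cdot+r_1+S)$. Then $M\varphi=0$ on $(0,2r_1)$, and $M\psi=0$ on $(2r_1+\delta,T)$. By (3), the difference $g=g^\varphi-g^0$ vanishes on $(0,2r_1+\delta)$. Both initial states $\varphi$ and $0$ are brought to rest, so $\varphi=-M^*g$. Hence $\langle\varphi,\psi\rangle=-\langle g,M\psi\rangle=0$, which is (5). ∎

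**Remark.** Measuring the displacements of the nodes adds only finitely many numbers, their initial values. This does not help a bounded linear controller. Let $g^\varphi=QM\varphi+F\varphi$, where $Q$ is bounded and causal with delay $\delta$, and $F$ is bounded of finite rank.

By Dirichlet's approximation theorem, there are multiples $\omega_n\to\infty$ of $\pi/\ell$ with $e^{i\omega_nx_j}\to1$ for all $j$. Multiply the above $\varphi,\psi$ by $e^{i\omega_n\xi}$ to get $\varphi_n,\psi_n$. Then $M\varphi_n\to0$ on $(0,2r_1)$ and $M\psi_n\to0$ on $(2r_1+\delta,T)$. Also $F\varphi_n\to0$, since $\varphi_n\to0$ weakly. Thus $\langle\varphi,\psi\rangle=-\langle g^{\varphi_n},M\psi_n\rangle\to0$. Lemma 2 and all lower bounds below therefore hold for these controllers too.

### 3.3. Solvability Conditions

For $0\le\delta<T$, consider the condition
$$
\theta(y)+\theta\Big(y+\frac{T+\delta}2\Big)\le\frac{T-\delta}2\qquad\text{for all }y\in\mathbb R. \tag{6}
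$$

**Theorem 1.** *(i) For any layout, if some controller stops the rod at time $T$, then (6) holds with $\delta=0$.*

*(ii) If the element lengths are commensurable and (6) holds, then a bounded linear controller with delay $\delta$ stops the rod at time $T$.*

*Proof.* (i) Put $S=T/2$ and suppose that $\theta(y)+\theta(y+S)>S$. By Lemma 1(a), this inequality implies that $\theta$ has no zero on $[y,y+S]$. Choose nonnegative $r_1<\theta(y)$ and $r_2<\theta(y+S)$ with sum $S$. Apply Lemma 2 with $\delta=0$ to the traps of the first kind in (4).

Wherever the integrand in (5) is nonzero, the same inequality holds. So no multiple of $\ell$ separates the two arguments, and the integrand equals $+1$. It is nonzero near $y$, which contradicts (5).

(ii) Form a graph whose vertices are the rays. Each pair $(j,t)$ with $0\le t\le T$ is an edge joining $x_j-t$ and $-x_j-t$. It is a loop if $j=0$ or $j=N$.

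First, if $\theta(\xi+m)\le r$ and $[m-r,m+r]\subset[0,T]$, then $\xi$ is joined to a loop using only times in this interval. To see this, write $\xi+m=\pm y$ with $y\in[0,\ell]$. By commensurability, only finitely many points of the rod can be reached from $y$. Hence some exit path has all sizes at most $r$. A reflection $y\mapsto y'$ in $x_j$ gives the edge $(j,m\pm(x_j-y))$, which joins the ray $\pm y-m$ to the ray $\mp y'-m$. The last point of the path is within $r$ of an end of the rod, so its ray has a loop in $[m-r,m+r]$.

Now put $S=(T+\delta)/2$ and $R=S-\delta$, and fix $\xi$. Consider the closed sets
$$
\{r\in[0,R]:\theta(\xi+r)\le r\},\qquad\{r\in[0,R]:\theta(\xi+r+S)\le R-r\}.
$$
By (6), they cover $[0,R]$ and contain $R$ and $0$, respectively. So they have a common point $r$. Therefore $\xi$ has a path $\gamma^-$ ending in a loop with times in $[0,2r]$, and a path $\gamma^+$ ending in a loop with times in $[2r+\delta,T]$.

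The value $\varphi(\xi)$ is the alternating sum of the readings $M\varphi$ along $\gamma^-$, with the loop term halved. Apply the forces $-\varphi(\xi),+\varphi(\xi),\dots$ along $\gamma^+$, again halving the loop term. They change the value on the ray $\xi$ by $-\varphi(\xi)$, and their effects on all other rays cancel. Each force uses only readings taken at least $\delta$ earlier.

It remains to assemble these forces. Let all nodes lie in $\omega\mathbb Z$. The graph splits into finite graphs on the classes $\zeta+\omega\mathbb Z$, $0<\zeta<\omega$, apart from a null set. Up to a common shift of all times, this finite graph is constant on each of at most two intervals of $\zeta$. Choose the paths once on each interval and add the forces for all rays of the class. The resulting map $\varphi\mapsto g$ is bounded and linear, satisfies (3), and gives $M^*g=-\varphi$. ∎

Part (i) and the Lipschitz property give the necessary condition in the form used below:
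$$
\theta(y)+\theta(y+d)\le\frac T2+\Big|d-\frac T2\Big|=\max(d,\,T-d),\qquad d\ge0. \tag{7}
$$
A delay imposes a further restriction.

**Lemma 3.** *Let a controller with delay $\delta$ stop the rod at time $T$. Let $2\le k\le N-2$, $\delta\le\min(x_k,\ell-x_k)$ and $d=\lambda_k+\lambda_{k+1}$. Then*
$$
\mu_{k-1}+\mu_{k+1}\le\max(d-\delta,\,T-d). \tag{8}
$$

*Proof.* With $S=(T+\delta)/2$, failure of (8) means that
$$
\kappa:=\mu_{k-1}+\mu_{k+1}-(S-\delta)>|d-S|.
$$
Choose nonnegative $r_1<\mu_{k-1}$ and $r_2<\mu_{k+1}$ with sum $S-\delta$. Let $U_1,U_2$ be the intervals in (4) centered at $x_{k-1},x_{k+1}$. Their half-lengths add up to $\kappa$. Hence $U_1+S$ meets $U_2$, which gives a positive term in (5).

Negative terms come from overlaps of $U_1+S$ with $-U_2$, and of $-U_1+S$ with $U_2$. The number $x_{k-1}+x_{k+1}$ is at distance at least $\mu_{k-1}+\mu_{k+1}+\delta$ from both $0$ and $2\ell$. So in each of these pairs the centers are at least $\kappa$ apart on $\mathbb T$, and there is no overlap. This contradicts (5). ∎

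## 4. Optimal Layout Design

### 4.1. Shortest Stopping Time without Delay

Call a layout *doubled* if one element has length $2\ell/(N+1)$ and all others have length $\ell/(N+1)$.

**Theorem 2.** *Every layout with $N\ge2$ elements satisfies*
$$
T_0(X)\ge\frac{3\ell}{N+1}.
$$
*For a doubled layout, a bounded linear controller stops the rod at this time. For $N\ge3$, equality holds only for doubled layouts. For $N=2$, it holds for every layout.*

*Proof. Lower bound.* Assume (7) for pairs of points of the rod. Put $h=\max\theta$ and $s=T/2-h$. Taking $d=0$ in (7) gives $s\ge0$.

If some element is longer than $2s$, let $[p,q]$ be the smallest interval containing all such elements. Let $n$ be the number of elements in it. We use three facts.

1. If $n=1$, then $q-p\le2h=T-2s$ by Lemma 1(b).

2. If $n=2$, then $q-p\le T$. Indeed, let the two lengths be $a\ge b$. The common node and the midpoint of the longer element are $a/2$ apart, and their exit radii add up to at least $b+a/2$. So (7) gives $b+a/2\le T-a/2$.

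3. If $y_0\in[p,q]$ and $\theta(y_0)=h$, then
$$
y_0-T/2\le p+s,\qquad y_0+T/2\ge q-s, \tag{9}
$$
and hence $q-p\le T+2s$. Indeed, by (7) and Lemma 1(d), neither of the points $y_0\pm T/2$ lies in $(p+s,q-s)$. Since $T/2>s$, this gives (9).

If $h\le2s$, Lemma 1(e) yields
$$
T=2h+2s\ge3h\ge\frac{3\ell}{N+1}. \tag{10}
$$
If $h>2s$, Lemma 1(c) shows that $[p,q]$ exists and contains a maximum point of $\theta$. Also $2s<T/3$. The three facts, used for $n=1$, $n=2$ and $n\ge3$ respectively, give
$$
\ell\le q-p+2s(N-n)\le T+2s(N-2)\le\frac{(N+1)T}3. \tag{11}
$$
The last inequality is strict for $N\ge3$.

*Equality.* By continuity, (7) holds at $T=T_0(X)$. Let $N\ge3$, assume equality, and scale so that $T=3$ and $\ell=N+1$. By (10) and (11), $h=1$ and $s=1/2$.

Since $\ell>N$, the interval $[p,q]$ exists, and $q-p\ge\ell-(N-n)=n+1$. Lemma 1(e) forces equality here. So all elements outside $[p,q]$ have unit length, and $\theta(p+1)=1$. Applying (9) with $y_0=p+1$ gives $q-p\le3$, that is, $n\le2$. If $n=2$, both elements are longer than $1$, and Lemma 1(b) gives $h>1$. Therefore $n=1$, and the layout is doubled.

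*Attainment.* Let $\ell\in a\mathbb Z$, and let the nodes be the points of $a\mathbb Z\cap[0,\ell]$ with at most one inner point omitted. Starting from $y$, reflect in successive nodes while moving away from the omitted point, if there is one. The sizes take the values $u$ and $a-u$, where $u$ is the first size. Thus
$$
\theta(y)\le\Theta(y):=a-\operatorname{dist}(y,a\mathbb Z),\qquad\Theta(y)+\Theta(y+a/2)=3a/2. \tag{12}
$$
Since $\Theta$ has period $a$, condition (6) holds with $T=3a$ and $\delta=0$. For a doubled layout $a=\ell/(N+1)$, and Theorem 1(ii) applies.

Finally, the end dampers $g_0=-v_t(t,0)$ and $g_N=-v_t(t,\ell)$ absorb every arriving wave. They stop the rod at time $\ell$ for any layout, which settles $N=2$. ∎

The lower bound used only (7), and (7) passes to any part of the rod because the exit radius of a part is no larger. So if the rod can be stopped at time $T$, then
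$$
x_{j+n}-x_j\le\frac{(n+1)T}{3}\qquad\text{whenever }n\ge2. \tag{13}
$$

### 4.2. Elements of Equal Length

**Theorem 3.** *Let all elements have length $\lambda=\ell/N$. If $N\ge3$, then $T_0(X)=3\lambda$. If $N\ge4$ and $0<\delta\le\lambda$, then $T_\delta(X)=4\lambda$. Both values are attained.*

*Proof.* By (12) with $a=\lambda$, condition (6) holds for $(T,\delta)=(3\lambda,0)$ and for $(T,\delta)=(4\lambda,\lambda)$. This gives both upper bounds, for every $N\ge2$.

For $N\ge3$, apply (7) and Lemma 1(b) to $x_1$ and $x_2$. Then $2\lambda\le\max(\lambda,T-\lambda)$, so $T\ge3\lambda$. For $N\ge4$, apply (8) with $k=2$. Then $2\lambda\le\max(2\lambda-\delta,T-2\lambda)$, so $T\ge4\lambda$. ∎

### 4.3. Graded Elements under a Measurement Delay

**Theorem 4.** *There are absolute constants $c,C>0$ such that, for $N\ge2$, $\lambda=\ell/N$ and $0<\delta\le\lambda$,*
$$
3\lambda+c\sqrt{\lambda\delta}-\frac{4\lambda}N\ \le\ \inf_XT_\delta(X)\ \le\ 3\lambda+C\sqrt{\lambda\delta}+\frac{C\lambda}N .
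$$
*The infimum is over all layouts with $N$ elements.*

*Proof of the lower bound.* Scale so that $\lambda=1$. Let a controller with delay $\delta$ stop the rod at time $T'$, and put $\eta=T'-3+4/N$. By Theorem 2, $\eta\ge1/N$. The rod can also be stopped at $T=3+\eta$. We prove that $\eta\ge10^{-5}\sqrt\delta$, and may assume $\eta\le10^{-5}$.

*Step 1: an exit path with sizes at most about $1/2$.* Divide the elements into three consecutive groups of at least $N/4$ elements each. If a group has $n$ elements, (13) for the other two shows that its length is at least
$$
N-(N-n+2)(1+\eta/3)\ge n-3N\eta\ge n(1-12\eta). \tag{14}
$$
By Lemma 1(e), the middle group contains a point $y_0$ with $\theta(y_0)\ge1-16\eta$. It also contains one of the points $y_0\pm T/2$, say $y_1$. By (7),
$$
\theta(y_1)<s:=\tfrac12+17\eta.
$$
Take an exit path from $y_1$ with sizes at most $s$ and without repeated points. By symmetry, assume that it leaves through the left end.

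*Step 2: a long run of almost equal elements.* The path passes over the midpoint of every element of the left group, so $\lambda_k\le2s$ there. By (14), the nonnegative numbers $2s-\lambda_k$ have mean at most $46\eta$ in this group.

Put $K=\lfloor1/(1000\eta)\rfloor$. Then $100\le K\le n$, where $n$ is the number of elements in the group. The group contains at least $n/(2K)$ disjoint runs of $K$ consecutive elements. For one of them, with nodes renumbered as $x_0,\dots,x_K$,
$$
\sum_{k=1}^K(2s-\lambda_k)\le92K\eta<0.1. \tag{15}
$$
All elements of this run are longer than $0.9>s$.

The path can therefore cross $x_{K-1}$ only by a reflection in that node. From inside element $k$, where $2\le k\le K-1$, only $x_{k-1}$ and $x_k$ are within reach. As no point is repeated, the path reflects successively in $x_{K-1},\dots,x_1$.

Write the size of the reflection in $x_k$ as $s-u_k$, with $u_k\ge0$. Then, using (15),
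$$
\lambda_k=2s-u_{k-1}-u_k\quad(2\le k\le K-1),\qquad\sum_{k=1}^{K-1}u_k<0.1. \tag{16}
$$

*Step 3: the delay limits the length of the run.* Apply Lemma 3 at $x_k$ for $3\le k\le K-3$. Since $\mu_{k-1}+\mu_{k+1}+d>3.6>T$, it gives
$$
(\lambda_k-\mu_{k-1})+(\lambda_{k+1}-\mu_{k+1})\ge\delta.
$$
By (16), this reads
$$
(u_{k-2}-u_k)_++(u_{k+2}-u_k)_+\ge\delta,
$$
where $z_+=\max(z,0)$. In particular, $u_{k-2}\le u_k$ implies $u_{k+2}\ge u_k+\delta$, and the same holds in the opposite direction.

Start at the smallest of $u_1,u_3,u_5,\dots$. In one direction there are at least $K/5$ further terms, and they are at least $0,\delta,2\delta,\dots$. Their sum is at least $\delta K^2/100$. Thus $\delta K^2\le10$ by (16). Since $K\ge1/(2000\eta)$, we get $\eta\ge10^{-5}\sqrt\delta$. ∎

*Proof of the upper bound.* Put $K=\lfloor\sqrt{\lambda/\delta}\rfloor$. If $K<8$ or $N<8$, the time $4\lambda$ for equal elements suffices. Otherwise put $B=K^2$ and repeat the list of lengths
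$$
K,\quad B-K+1,\quad B-K+2,\quad\dots,\quad B. \tag{17}
$$
Elements of length $K$ are called *short*, and the others *long*. Take the first $N$ terms, or the first $N-1$ if the $N$th is short. In the latter case an unused node is added afterwards.

We work in these units and rescale at the end. At least $N-2-N/K$ elements are long, so
$$
B\,(1-2/K-2/N)\le\lambda\le B,\qquad\delta\le\lambda/K^2\le1. \tag{18}
$$

*Step 1: the exit radius.* For each long element $j$, define the *tent* $\tau_j(y)=\lambda_j-|y-x_j|$. Put $s=B/2+2K\le B$. We claim that
$$
\theta(y)\le\max\big(s,\ \max_j\tau_j(y)\big),\qquad0\le y\le\ell. \tag{19}
$$
We alternate two moves until the point leaves the rod.

For the first move, let $y$ lie in a long element $j$, and let $i<j$ be the nearest short element on its left. Reflect successively in $x_{j-1},\dots,x_{i+1}$. For $i\le k<j$, let $x_k+\sigma_k$ be the position when the turn of $x_k$ comes. Then
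$$
\sigma_{j-1}=\tau_j(y)\ge0,\qquad\sigma_{k-1}=\lambda_k-\sigma_k.
$$
Whenever the indices are at least $i$, this gives $\sigma_{j-2}=\tau_{j-1}(y)\ge-1$ and $\sigma_{k-2}=\sigma_k-1$. So all $\sigma_k$ lie between $-K$ and the right side of (19).

The second move starts at $x_i+\sigma$ with $\sigma\ge-K$, which also covers points of the short element itself. Reflections in $x_i$ and then $x_{i-1}$ have sizes $|\sigma|$ and $|K-\sigma|$, and shift the point to the left by $2K$. Repeat them until the point leaves the rod or equals $x_{i-1}-u$ with $B/2\le u<s$. All sizes are at most $\max(\sigma,s)$.

If the point is still in the rod, it now lies in the long element $i-1$. There $\tau_{i-1}=B-u\le s$ and $\tau_{i-2}=u-1\le s$. Hence all later moves have sizes at most $s$, which proves (19).

*Step 2: separation of the tents.* The base of $\tau_j$, where it is nonnegative, is $[x_{j-1},x_j+\lambda_j]$. By (17), the next tent is centered at $x_j+\lambda_j+1$. The bases of all tents after that one begin at or beyond this center. The last base is symmetric about $\ell$, and the others lie in $[K,\ell-1]$.

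Extend the family of tents evenly and $2\ell$-periodically. Any two tents then have either centers at most $B+1$ apart or bases at least $1$ apart.

*Step 3: the solvability condition.* Put $S=B+s+1$. We show that
$$
\theta(y)+\theta(y+S)\le S-1. \tag{20}
$$
Since $\theta\le B$, this is clear if either term is at most $s$. Otherwise the two terms are bounded by tents with centers $z,z'$ and heights $b,b'\le B$. Their sum is at most $b+b'-|z'-z-S|$.

If $z'-z\le B+1$, this is at most $3B+1-S\le S-1$. If $z'-z>B+1$, Step 2 gives $z'-z\ge b+b'+1$, and the sum is again at most $S-1$.

Inequality (20) is condition (6) with delay $1$ and $T=2S-1=3B+4K+1$. The lengths are integers, so Theorem 1(ii) applies. By (18),
$$
\frac T\lambda\le\frac{3+5/K}{1-2/K-2/N}=3+O\Big(\frac1K+\frac1N\Big).
$$
Since $1/K\le2\sqrt{\delta/\lambda}$, the bound follows. ∎

### 4.4. Example of Feedback Design

For equal elements, a law that stops the rod at time $3\lambda$ can be written in three stages. Put $m_j=(M\varphi)_j$.

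For $0<t<\lambda$, no force is applied and the readings are stored.

For $\lambda<t<2\lambda$, the waves arriving at $x_j$ are $a_j=\varphi(x_j-t)$ and $b_j=\varphi(-x_j-t)$. They are found recursively from
$$
a_0=b_0=\tfrac12m_0(t),\quad a_1=\tfrac12m_0(t-\lambda),\quad b_j=m_j(t)-a_j,\quad a_{j+1}=m_j(t-\lambda)-b_{j-1}.
$$
Set $g_0=g_1=0$, and find the other forces from
$$
b_{j+1}+g_{j+1}=a_{j-1}+g_{j-1},\qquad1\le j\le N-1,
$$
with $2g_N$ in place of $g_N$. The two waves that meet at each inner node at time $t+\lambda$ are then equal.

For $2\lambda<t<3\lambda$, apply the dampers $g_j=-2v_t(t,x_j)$ at the inner nodes and $g_j=-v_t(t,x_j)$ at the ends. No node emits a wave during this stage, so the rod is at rest at $t=3\lambda$.

The table gives the shortest times for the parameters $\ell=2$, $N=4$ of the example in [1].

| Information | Element lengths | Shortest time |
|---|---|---|
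| Known initial state [1, 2] | equal | $1$ |
| Velocities, no delay | equal | $3/2$ |
| Velocities, delay $0<\delta\le1/2$ | equal | $2$ |
| Velocities, no delay | $4/5,\ 2/5,\ 2/5,\ 2/5$ (optimal) | $6/5$ |

## 5. Conclusions

The stopping of a uniform rod from an unknown state has been studied, with the control elements serving as velocity sensors. For $N\ge2$, the shortest time over all layouts and causal controllers is $3\ell/(N+1)$. For large $N$, this is about one and a half times the feedforward critical time of [1, 2]. Equal elements are asymptotically optimal without delay, but for $N\ge4$ any delay $0<\delta\le\lambda$ raises their time from $3\lambda$ to $4\lambda$. Graded elements reduce this loss to the order $\sqrt{\lambda\delta}$, which is the best possible up to $O(\lambda/N)$.

The sharp constant in Theorem 4 and the sufficiency of (6) for incommensurable lengths remain open. The constructed controllers assume unconstrained forces and a known delay. Their robustness to model errors has not been examined.
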